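# LINEAR TIME ALGORITHMS FOR THE UNIFORM-BOUND REVERSE SELECTIVE CENTER PROBLEMS ON TREES UNDER THE SUM-TYPE HAMMING DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A facility and a set of customers are located at vertices of a tree with $n$ vertices. Each edge can be shortened at its own nonnegative fixed cost, by at most a common amount that exceeds no edge length. One may minimize the largest customer distance within a budget, or minimize the cost of meeting a bound on this distance. Etemad and Alizadeh stated $O(n^2)$ bounds for both models. We solve both deterministically in optimal $O(n)$ time, using only additions, subtractions and comparisons on the input numbers. We also show that the earlier algorithms can return nonoptimal solutions.

**Keywords:** Reverse Center Problem, Hamming Distance, Trees, Scaling, Linear Time.

**MSC:** 90C27; 90B80; 90C35.

## 1. INTRODUCTION

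A facility that has been built can rarely be moved, but the network around it can often be improved. Reverse center problems ask which edges should be shortened to bring the farthest customer closer to the facility. When work on an edge carries a fixed charge, the total cost is a weighted sum-type Hamming distance.

Under the rectilinear norm, Berman et al. [3] showed that the reverse 1-center problem is NP-hard on general graphs, and Zhang et al. [15] solved it on trees in $O(n^2\log n)$ time. Under the sum-type Hamming distance, Zhang et al. [14] proved logarithmic hardness of approximation on general graphs. In 2017, Etemad and Alizadeh [8] studied the budget-constrained model $\mathrm{RSCP_{b-c}}$ and the objective-bounded model $\mathrm{RSCP_{o-b}}$ on trees. They showed that both are NP-hard for arbitrary modification bounds. For uniform bounds, their Theorems 3.2 and 4.2 state $O(n^2)$ running times.

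We know of no later paper that improves these two theorems, but two other results apply. First, the uniform-bound $\mathrm{RSCP_{o-b}}$ model can be written as the dual of a minimum cost flow problem on a series-parallel network. The method of Booth and Tarjan [5] then gives $O(n\log n)$ time, and binary search gives $O(n\log^2 n)$ for $\mathrm{RSCP_{b-c}}$. Second, the packing problem underlying both models is, on a single path, maximum-profit scheduling of unit jobs. Berendsohn et al. [2] recently solved that case in linear time.

Here we solve both uniform-bound models on arbitrary trees in $O(n)$ time, provided that the common bound exceeds no edge length (Theorems 3.6 and 4.2). We insert the branches of the tree from long to short. At scale $H$, each branch is represented by $O(H)$ undecided edges in an amortized sense, and the reduced problem is solved with additive error less than $H$, without sorting. We use several familiar devices: lattice comparison [13], long and heavy path decompositions, slope lists in search trees [5], and prune-and-search [12]. Shrinking the tree as the search proceeds is in the spirit of [10].

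Section 2 reduces the models to a packing problem. Sections 3 and 4 solve $\mathrm{RSCP_{o-b}}$ and $\mathrm{RSCP_{b-c}}$, respectively, and Section 5 concludes.

## 2. PROBLEM DEFINITION AND PRELIMINARIES

Let $T$ be a tree with $n$ vertices, rooted at the facility $s$. In an edge $uv$, the vertex $u$ is the parent, and $P(u,v)$ denotes the edge set of a path. An edge $e$ has length $\ell(e)$ and can be shortened by at most $\rho$ at the fixed cost $\hat d(e)\ge0$. We assume
$$0<\rho\le \ell(e)\qquad\text{for all } e.$$
This is implicit in [8], where new lengths are nonnegative and every edge may lose the amount $\rho$. Without it, the effective bounds $\min\{\rho,\ell(e)\}$ are arbitrary and the NP-hardness of [8] applies. We work on a random access machine that adds, subtracts and compares reals in unit time and has the usual operations on indices.

The *radius* is the largest modified distance from $s$ to a customer. The two models are:

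- $\mathrm{RSCP_{b-c}}$: minimize the radius at total cost at most $\mathcal B\ge 0$.
- $\mathrm{RSCP_{o-b}}$: minimize the total cost subject to radius at most $\lambda$.

Lengthening an edge never helps, and a modified edge may be shortened by the full amount $\rho$. As in [8], we delete all branches without customers. The radius is then the largest distance from $s$ to any vertex.

**Example 2.1.** Take edges $sv,vz_1,vz_2$ with lengths $2,3,2$ and costs $3,2,2$, and let $\rho=2$. Shortening $sv$ gives radius 3 at cost 3. The successive minimum cuts of [8] first buy $vz_1$, reaching radius 4, and then ask for $vz_2$. So for $\mathcal B=3$ their Algorithm 1 stops at radius 4, and for $\lambda=3$ their Algorithm 2 pays 4. Neither answer is optimal.

### 2.1. A packing formulation

Let $S$ be the set of *unmodified* edges, and put $a(v)=\sum_{e\in P(s,v)}(\ell(e)-\rho)$. The new distance to $v$ is $a(v)+\rho|S\cap P(s,v)|$. Hence the least attainable radius is $\lambda_0=\max_v a(v)$.

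For an integer *root value* $j$, the *potential* of $S$ is $U(v)=j+|S\cap P(s,v)|$. Given integer *caps* $b(v)$, the *packing problem* asks for a set $S$ of maximum weight with $U\le b$.

Let $\lambda\ge\lambda_0$, and let $\bar a(v)$ be the maximum of $a$ over $v$ and its descendants. Define $b(s)=0$ and, for each edge $uv$,
$$b(v)=\begin{cases}b(u)+1&\text{if }\bar a(v)+\rho(b(u)+1)\le\lambda,\\ b(u)&\text{otherwise.}\end{cases}\tag{1}$$
Caps that start at 0 and have increments in $\{0,1\}$ are called *regular*.

**Lemma 2.2.** *For $j\le0$, we have $U\le b$ if and only if the radius is at most $\lambda-j\rho$.*

*Proof.* The radius condition says $a+\rho U\le\lambda$. Since $U$ does not decrease downwards, this is equivalent to $\bar a+\rho U\le\lambda$. Induction gives $\bar a+\rho b\le\lambda$, which proves one direction. The other follows by induction from $U(v)\le U(u)+1$ and (1). □

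Any feasible packing problem, even with some infinite caps, can be made regular in linear time. Shift the root value to 0 and apply (1) with the negated caps as $a$, with $\rho=1$ and with $\lambda=0$.

To break ties we use the weights $w(e)=\hat d(e)+\eta n_e$. Here $n_e$ counts the vertices below $e$, and $\eta>0$ is a symbolic infinitesimal. These weights are positive, and distinct along every downward path.

Write $w(U)=\sum_{uv}w(uv)(U(v)-U(u))$. Potentials are closed under adding integers and under pointwise minimum $\wedge$ and maximum $\vee$. Moreover,
$$w(U\wedge V)+w(U\vee V)=w(U)+w(V).\tag{2}$$

**Lemma 2.3.** *Let $T'\subseteq T''$ be subtrees with the same top vertex $z$, with respective root values $j'$ and $j''$, where $j''\le j'\le b(z)$. Their optimal potentials $U',U''$ are unique, and $U''\le U'$ on $T'$. If $\delta\ge j'-j''$ is an integer and every vertex of $T''$ is within $\delta$ edges of $T'$, then also $U'-\delta\le U''$ on $T'$.*

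*Proof.* By (2), the minimum and maximum of two optimal potentials are optimal. The coefficient of $\eta$ in $w(U)$ is strictly increasing in every $U(v)$ with $v\ne z$. So the minimum and maximum coincide, which proves uniqueness.

Below, we extend potentials from $T'$ to $T''$ by keeping the edges that $U''$ takes outside $T'$. The potential $U'\vee U''$ is feasible for $T'$, and $U'\wedge U''$ extends feasibly to $T''$. By (2) both are optimal, so $U''\le U'$.

Likewise, $U'\wedge(U''+\delta)$ is feasible for $T'$. The potential $(U'-\delta)\vee U''$ extends feasibly to $T''$, because wherever it exceeds $U''$ it is at least $\delta$ below the cap. Again both are optimal, so $U'-\delta\le U''$. □

The next result is the scheduling case treated in [2]. We include a proof for completeness. Its combination of soft heaps with duality is, as we recall, due to M. Görgens in an online discussion.

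**Lemma 2.4.** *On a downward path with $m$ edges, the packing problem is solvable in $O(m)$ time.*

*Proof.* Make the caps $b_0,\dots,b_m$ regular. The classical greedy rule [11] inserts the edges into a heap from the top down, and deletes the lightest one whenever $b_i=b_{i-1}$. The $b_m$ survivors form the optimum. Their complement is the optimum for the reversed path, the reversed order of weights and the caps $i-(b_m-b_{m-i})$. Choose a direction with at least $m/2$ survivors.

Run the same operations on a soft heap [7] with error rate $1/4$. This takes $O(m)$ time. The soft heap may raise keys, always deletes an item of least current key, and never holds more than $m/4$ items with raised keys. So at least $m/4$ items survive with their original keys.

Let $e$ be such an item. Let $\alpha$ count the items lighter than $e$ in the exact heap. Let $\beta$ count the items other than $e$ in the soft heap whose current key is at most that of $e$. Insertions and key increases preserve $\beta\le\alpha$. So do deletions, since they decrease $\beta$ whenever it is positive. If the exact heap deleted $e$, then $\alpha=\beta=0$, and the soft heap would delete $e$ too. Thus $e$ survives in the exact heap.

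We have decided a quarter of the edges. Contract them, adjust the caps and repeat. The running times form a geometric series. □

### 2.2. Long paths and the reference solution

Partition the edges into *long paths*. Each edge at $s$ starts a path. At every other nonleaf vertex, the incoming path continues to a child of greatest height, and the remaining child edges start new paths.

For $H\ge 1$, let $T_H$ consist of $s$ and all long paths with at least $H$ edges. This is a subtree, every branch hanging from it has height less than $H$, and $T_1=T$. Let $S^{H,j}$ and $U^{H,j}$ denote the optimum on $T_H$ with root value $j\le0$.

Define a *reference potential* $R$ from the top down. Put $R(s)=0$. On a long path with top vertex $u$, let $R$ be the optimum for that path alone, with root value $R(u)$. The edges it takes are the *reference edges*. By Lemma 2.4, computing $R$ takes $O(n)$ time. It has two properties.

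**(R1)** $U^{H,j}\le R\le b$ on $T_H$.

This follows from the top down by Lemma 2.3. Take as $T'$ a long path, and as $T''$ its first edge together with everything below that edge in $T_H$.

**(R2)** If a reference edge $e$ lies above a nonreference edge $e'$ on the same long path, then $w(e)>w(e')$.

Indeed, replacing $e$ by $e'$ only lowers the potential.

## 3. AN OPTIMAL ALGORITHM FOR THE $\mathrm{RSCP_{o-b}}$ MODEL

We first develop an approximate solver for a compressed form of the packing problem. We then apply it once at each scale.

### 3.1. Bag networks

A *bag network of width $W$* is a rooted tree with the following data. Each node $v$ has an integer *window* $[\mathrm{lo}(v),\mathrm{hi}(v)]$ of length at most $W$. Each arc has an integer *offset* and a *bag*, which is an unsorted list of at most $W$ distinct weights.

An integer labeling $X$ is *feasible* if it respects the windows and, on every arc $uv$, the number $k=X(v)-X(u)-\text{offset}$ lies between 0 and the size of the bag. The labeling then *chooses* the $k$ largest weights of that bag. We maximize the total chosen weight.

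Consider concave functions on $\mathbb Z$ that are finite on a nonempty bounded interval and $-\infty$ elsewhere. Their slopes $\varphi'(j)=\varphi(j)-\varphi(j-1)$ are extended by $+\infty$ on the left and $-\infty$ on the right. A *run* is a block of equal finite slopes. For real $\theta$, let $\nu_\varphi(\theta)$ be the largest maximizer of $\varphi(j)-\theta j$, and put
$$\operatorname{dist}(\varphi,\psi)=\sup_\theta|\nu_\varphi(\theta)-\nu_\psi(\theta)|.$$
For an integer $\delta\ge0$, this distance is at most $\delta$ exactly when $\varphi'(j+\delta)\le\psi'(j)$ and $\psi'(j+\delta)\le\varphi'(j)$ for all $j$. Three rules follow.

- **Sums.** The distance between two sums with nonempty domains is at most the *largest* distance between corresponding terms, because slopes add.
- **Convolutions.** For $(g\star G)(j)=\max_k\{g(k)+G(j+k)\}$, distances at most add. Indeed, reflection preserves distances, and $\nu$ is additive under supremal convolution.
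- **Rounding.** Split the finite slopes into consecutive groups of size at most $\gamma$, and replace each slope by the maximum of its group. This moves the function by at most $\gamma-1$.

On a downward path $v_0,\dots,v_L$ of the network, the *chain problem* is
$$F(j)=\max\Big\{\sum_{i=1}^L\big(g_i(X_i-X_{i-1})+h_i(X_i)\big):\ X_0=j\Big\}.$$
Here $g_i$ is the weight chosen from the $i$-th bag, and $h_i$ is a concave function whose domain is the window of $v_i$. We let $j$ range over the window of $v_0$ and assume that all these values are feasible. Let $X(j)$ be the lexicographically largest optimal labeling.

**Lemma 3.1.** *Suppose two chain problems with the same windows satisfy $\operatorname{dist}(h_i,\tilde h_i)\le\delta$ for all $i$ and $\sum_i\operatorname{dist}(g_i,\tilde g_i)\le\delta'$. Then*
$$\operatorname{dist}(F,\tilde F)\le\delta+\delta',\qquad |X_i(j)-\tilde X_i(\tilde\jmath)|\le\max\{\delta,|j-\tilde\jmath|\}+2\delta'.$$

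*Proof.* Put $G_L=h_L$ and $G_i=h_i+g_{i+1}\star G_{i+1}$. Then $F$ is $g_1\star G_1$ restricted to a window. The first two rules bound both $\operatorname{dist}(G_i,\tilde G_i)$ and $\operatorname{dist}(F,\tilde F)$ by $\delta+\delta'$.

The label $X_i$ is the largest maximizer of $g_i(\cdot-X_{i-1})+G_i$. Hence the label differences $E_i$ satisfy
$$E_i\le\max\{E_{i-1}+\operatorname{dist}(g_i,\tilde g_i),\ \delta+\delta'\},$$
which gives the second bound. □

Suppose the $g_i$ and $h_i$ are given by $r$ runs in total. Store the runs of $G_i$ in a balanced search tree with subtree lengths and lazy additive constants. A convolution needs one insertion per run of $g_i$, and a sum needs one range addition per run of $h_i$. Restriction to windows deletes each run at most once. The tree always has $O(W)$ runs. Undoing the recorded changes restores $G_1,G_2,\dots$ in turn, and each $X_i$ is found by binary search. Thus the runs of $F$ and a labeling $X(j)$ are obtained in time
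$$O((L+r)\log^2(2W)).\tag{3}$$

The linear interpolation of a chain problem is a linear program with a totally unimodular matrix. Every optimal labeling therefore has real *multipliers* satisfying
$$\theta_i\in\partial g_i(X_i-X_{i-1}),\qquad \theta_{i+1}-\theta_i\in\partial h_i(X_i),\qquad\theta_{L+1}=0,\tag{4}$$
where $\partial\varphi(j)=[\varphi'(j+1),\varphi'(j)]$. They are found within the time (3) by propagating intervals up the path and selecting values on the way down. In bag $i$, chosen weights are at least $\theta_i$ and unchosen weights are at most $\theta_i$.

**Lemma 3.2.** *Let the $h_i$ have $r$ runs in total. In $O((L+r)W)$ time one can reduce the total bag size to at most $8(W+L)$, adjusting the offsets, without changing the optimal labelings for any $j$ or the slopes of $F$.*

*Proof.* Let bag $i$ have size $M_i$, and put $M=\sum M_i$. By linear time selection [4], split bag $i$ into at most eight groups of consecutive ranks, each of size at most $\gamma_i=\lceil M_i/8\rceil$.

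Solve two rounded problems. In the first, raise each weight to its group maximum and take $j=\mathrm{hi}(v_0)$. In the second, lower each weight to its group minimum and take $j=\mathrm{lo}(v_0)$. Let the solutions be $(X^+,\theta^+)$ and $(X^-,\theta^-)$. We claim that every optimum $(X,\theta)$ of the unrounded problem, for every $j$, chooses all weights above $\theta_i^+$ in bag $i$ and none below $\theta_i^-$.

Suppose a weight $c>\theta_i^+$ is not chosen. Then $\theta_i>\theta_i^+$. Let $[\alpha,\beta]\ni i$ be a maximal index interval on which $\theta>\theta^+$. By (4) and concavity,
$$X_{\alpha-1}\le X^+_{\alpha-1},\qquad X_\beta\ge X^+_\beta.$$
For $\alpha=1$, the first inequality holds by the choice of $X_0^+$. So $X$ chooses at least as many weights in bags $\alpha,\dots,\beta$ as $X^+$.

On the other hand, each weight that $X$ chooses in such a bag $k$ is at least $\theta_k>\theta_k^+$, so $X^+$ chooses its rounded copy. It also chooses the copy of $c$. This is a contradiction. The statement for $\theta^-$ is symmetric.

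Remove the weights decided by the claim, counting the chosen ones in the offsets. Let $X^\pm$ choose $k_i^\pm$ weights in bag $i$. Since the weights are distinct, at least $k_i^+-\gamma_i$ of them exceed $\theta_i^+$, and at most $k_i^-+\gamma_i$ are at least $\theta_i^-$. The number that remain is therefore at most
$$\sum_i(k_i^--k_i^++2\gamma_i)\le 2W+M/4+2L,$$
because $\sum_i(k_i^--k_i^+)=(X_L^--X_L^+)+(X_0^+-X_0^-)$.

So $M$ is halved whenever $M>8(W+L)$. Initially $M\le LW$, so $O(\log(2W))$ rounds suffice. The selections cost $O(LW)$ in total. By (3), the rounded problems cost $O((L+r)\log^3(2W))=O((L+r)W)$. □

**Lemma 3.3.** *Suppose a bag network has $q\ge1$ arcs, a fixed root label and a unique optimal labeling $X^*$. A labeling that differs from $X^*$ by at most $W/50$ at every node can be found in $O(qW)$ time.*

*Proof.* In two passes, shrink the windows so that every remaining label occurs in some feasible labeling.

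Partition the arcs into heavy paths, each continuing into a largest subtree. A path has *rank* $i$ if its first arc and the arcs below that arc number between $2^i$ and $2^{i+1}-1$. Ranks strictly decrease from a path to the paths hanging from it, and at most $q/2^i$ paths have rank $i$. Give a path of rank $i$ the parameter $\kappa=400(i+1)^2$. Then the parameters sum to $O(q)$, and along every root-leaf route
$$\sum W/\kappa\le W/200.\tag{5}$$

Process the paths from the bottom up, storing functions by their slopes. For a path with $L$ arcs:

1. Let $h_i$ be the sum of the functions returned by the paths hanging at $v_i$. An empty sum is zero on the window.
2. Apply Lemma 3.2.
3. Round each bag in groups of size $\lceil W/(\kappa L)\rceil$, and compute $F$.
4. Round $F$ in groups of size $\lceil W/\kappa\rceil$, and return it.

Steps 3 and 4 each introduce an error of at most $W/\kappa$. By the sum rule, Lemma 3.1 and (5), every returned function and every $h_i$ is within $W/100$ of its exact counterpart.

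Now label the paths from the top down, using the chain problems of Step 3. Suppose the top label of a path has error $E$. Apply Lemma 3.1 first to the change of the $h_i$ and of the top label, and then to Step 3. Step 2 changes no optimal labeling. The labels on the path thus have error at most
$$\max\{E,W/100\}+2W/\kappa.$$
By (5), no error exceeds $W/50$.

A returned function has at most $\kappa$ runs. So Steps 1, 2 and 4 cost $O(qW)$ altogether. In Step 3, recursive selection takes time
$$O\big((W+L)\log(2\min\{W,\kappa L\})\big)=O(W(\kappa+L)).$$
It creates $O(L+\min\{W,\kappa L\})$ runs. Since $\min\{W,\kappa L\}\le\sqrt W(\kappa+L)$, these runs contribute $O(W(\kappa+L))$ to (3). Summing over the paths proves the lemma. □

### 3.2. The scaling phases

Let $H_0$ be the least power of two with $H_0\ge n$. The phases have scales $H=H_0/2,\dots,2,1$.

With Section 4 in mind, we allow the root value to be uncertain. Let $I_{H_0}\supseteq\dots\supseteq I_2\supseteq I_1$ be nonempty intervals of nonpositive integers, where $I_H$ has length at most $2H-2$. For $\mathrm{RSCP_{o-b}}$, all of them equal $\{0\}$.

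Call an optimum $(S,U)=(S^{H',j},U^{H',j})$ *$H$-admissible* if $H'\le H$ and $j\in I_H$. Put $\hat U=U^{H,\max I_H}$. By Lemma 2.3, every $H$-admissible potential satisfies
$$\hat U-2H\le U\le\hat U\qquad\text{on }T_H.\tag{6}$$

After phase $H$, we keep a collection of *pieces*. These are subpaths of long paths, each marked *open* or *closed*. The branches of $T$ hanging from interior vertices of closed pieces are *retired*. The pieces partition the nonretired edges of $T_H$ and meet only at their ends. These ends and $s$ are the *key vertices*.

For every $H$-admissible $(S,U)$, we maintain the following invariants.

- **(I1)** Each key vertex $v$ has a window of length at most $8H$ that contains $U(v)$.
- **(I2)** On open pieces, $R-U\le22H$.
- **(I3)** On a closed piece from $x$ down to $y$, the set $S$ takes the $U(y)-U(x)$ heaviest edges. It also takes all retired edges of its own tree $T_{H'}$.
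- **(I4)** Suppose any edge set takes some number of the heaviest edges of a closed piece, and no others there. If its potential is at most $\mathrm{hi}$ at both ends, then it respects the caps on the piece and on the branches hanging from its interior.

For a closed piece from $x$ to $y$, rank the edges by decreasing weight. We store as its bag those with ranks in
$$(\mathrm{lo}(y)-\mathrm{hi}(x),\ \mathrm{hi}(y)-\mathrm{lo}(x)].\tag{7}$$
There are at most $16H$ of them. The heavier edges are counted by the offset, and the lighter ones are excluded.

Initially $T_{H_0}=\{s\}$, there are no pieces, and $s$ has the window $I_{H_0}$.

**Building the network $\mathcal N_H$.** Assume the invariants for $2H$. Add, as open pieces, the nonretired long paths whose number of edges lies in $[H,2H)$. Make their ends key vertices and split open pieces at these vertices.

Old key vertices keep their windows. A new key vertex $v$ on an old open piece receives $[R(v)-44H,R(v)]$. A key vertex $v\notin T_{2H}$ is fewer than $2H$ edges below its nearest ancestor $u\in T_{2H}$, and receives
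$$[\mathrm{lo}(u),\ \min\{\mathrm{hi}(u)+2H,R(v)\}].$$

Each closed piece becomes one arc with its stored bag and offset. Each open piece from $x$ to $y$ becomes two arcs through an artificial node $\mu$:

- The bag of $x\mu$ holds the $44H$ heaviest nonreference edges of the piece. Its offset is 0.
- The bag of $\mu y$ holds the $44H$ lightest reference edges. Its offset counts the other reference edges.

If there are fewer edges of a kind, the bag holds all of them. Put $R(\mu)=R(x)$. Give $\mu$ a window by the first rule above if its piece lies in $T_{2H}$, and by the second otherwise. The network has width $W=46H$.

A labeling *represents* the set consisting of the chosen edges, the edges counted by offsets and the retired edges of $T_H$. Relative to an edge set, call a nonreference edge an *addition* if it is taken, and a reference edge a *removal* if it is not.

**Lemma 3.4.** *Let $j\in I_{2H}$.*

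*(i) On each open piece, all additions of $S^{H,j}$ lie above all its removals.*

*(ii) A labeling with root label $j$ that respects the bag sizes and the upper ends of the windows represents a feasible set for $T_H$.*

*(iii) The set $S^{H,j}$ is represented by a feasible labeling, which is the unique optimum of $\mathcal N_H$ with root label $j$.*

*Proof.* Write $U=U^{H,j}$, which is $2H$-admissible.

(i) Otherwise, some removal $e$ lies above an addition $e'$, with no addition or removal between them. By (R1), $R-U\ge1$ at the vertices between them. No other edges of $T_H$ hang from these vertices. Replacing $e'$ by $e$ is therefore feasible, and by (R2) it increases the weight, a contradiction.

(ii) Closed pieces and retired branches are covered by (I4). At a vertex $v$ of an open piece, the potential of the represented set is at most
$$X(\mu)+R(v)-R(x)\le R(v)\le b(v).\tag{8}$$

(iii) Label the key vertices by $U$. Label $\mu$ by $U(x)$ plus the number of additions on its piece. By (i), $R(x)-X(\mu)$ is the minimum of $R-U$ on the piece, so it is nonnegative. Also $U(x)\le X(\mu)\le U(y)$. Together with (I1), (I2) and (R1), this shows that all windows are respected.

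By the estimate (8), any other choice of equally many additions and removals on the piece is feasible. So the additions are the heaviest nonreference edges, and the removals are the lightest reference edges. There are at most $44H$ of each: on old pieces by (i) and (I2), and on new pieces because these have fewer than $2H$ edges.

Closed pieces and retired edges are covered by (I3). Uniqueness follows from (ii), since different labelings with root label $j$ represent different sets. □

**Restoring the invariants.** Apply Lemma 3.3 with root label $\max I_H$. Its error is at most $46H/50<H$.

Write $D=R-\hat U$, where $\hat U(\mu)$ means the optimal label of $\mu$. At each node we now have an estimate $\tilde D$ with $|\tilde D-D|<H$. By Lemma 3.4(i), along an open piece $D$ first falls from $D(x)$ to $D(\mu)$ and then rises to $D(y)$. We treat each open piece as follows.

*Case 1: $\tilde D(\mu)\ge8H$.* Close the whole piece. On it, $D\ge7H$.

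*Case 2: $\tilde D(\mu)<8H$.* Then $D(\mu)<9H$. The
$$\max\{0,\ \tilde D(x)-\tilde D(\mu)-2H\}$$
heaviest nonreference edges are additions. Call them *certain*. There are at most $4H$ other additions.

If at most $7H$ additions are certain, put $x'=x$. Otherwise, let $x'$ be the upper end of the $7H$-th certain addition from the bottom, and close the part from $x$ to $x'$. In the latter case,
$$7H\le D(x')-D(\mu)\le11H.$$
So $D\ge7H$ on the closed part, and $\tilde D(x')=\tilde D(\mu)+9H$ estimates $D(x')$ within $3H$. In both cases $D(x')\le20H$.

Symmetrically, the $\max\{0,\tilde D(y)-\tilde D(\mu)-2H\}$ lightest reference edges are certain removals. If there are more than $7H$, let $y'$ be the lower end of the $7H$-th from the top, close the part from $y'$ to $y$, and put $\tilde D(y')=\tilde D(\mu)+9H$. Otherwise put $y'=y$.

By Lemma 3.4(i), $x'$ lies above $y'$. The part between them stays open and has $D\le20H$. With (6), this proves (I2).

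Every key vertex now has an estimate $\tilde U=R-\tilde D$ within $3H$ of $\hat U$. Give it the window $[\tilde U-5H,\tilde U+3H]$, intersected with its current window if it has one. Then (I1) follows from (6), and $\mathrm{hi}\le\hat U+6H$.

On older closed pieces, (I3) and (I4) persist, because windows and admissible families only shrink. On a newly closed piece, every $H$-admissible potential satisfies $U\le\hat U\le b-7H$, and the hanging branches have height less than $H$. Taking all edges of these branches is therefore feasible, and so is exchanging two edges of the piece. Optimality gives (I3).

For (I4), the given set and the optimum $S^{H,\max I_H}$ both take heaviest edges, so they are nested on the piece. The difference of their potentials is thus monotone along it. It is at most $6H$ at both ends, and hence throughout. So the given potential is at most $b-H$ on the piece, which proves (I4).

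### 3.3. The algorithm and its running time

**Algorithm 1** (solves the packing problem for the root value in $I_1$)

**Step 1.** Compute the long paths and $R$. Set $H=H_0/2$.

**Step 2.** Build $\mathcal N_H$.

**Step 3.** Apply Lemma 3.3 with root label $\max I_H$. If $H=1$, return the represented set.

**Step 4.** Restore the invariants, update the bags (7), halve $H$ and go to Step 2.

For $H=1$, the error is an integer less than 1. So the output is optimal by Lemma 3.4.

To build bags without scanning open pieces, store the reference and nonreference edges of each long path in two arrays. A piece corresponds to an interval in each array, located through $R$ and the depths. After linear preprocessing, range minima and maxima take constant time [1]. They give constant time navigation in the heap-ordered Cartesian tree of any interval. The $k$ extreme elements of a heap-ordered binary tree can be found, unsorted, in $O(k)$ time [9]. This known combination (see [6]) builds the bags of an open piece in $O(H)$ time.

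One initial bucket sort orders the long paths by phase and by the position of their top vertices. Pieces can then be split by merging ordered lists. Finding $x'$ and $y'$, or shrinking an existing bag (7), takes $O(H)$ time by selection. Closing a piece takes time linear in its size and in the number of edges it retires. No edge is closed or retired twice, so this costs $O(n)$ overall.

Apart from this $O(n)$ work, phase $H$ costs $O(1+H|\mathcal N_H|)$, where $|\mathcal N_H|$ is the number of arcs.

Let $q_H$ count the long paths with at least $H$ edges. Adding a path increases the number of open pieces by at most two, and Step 4 does not increase it. So phase $H$ has at most $2q_H$ open pieces and creates at most $4q_H$ closed ones. Hence $|\mathcal N_H|=O(\sum_{H'\ge H}q_{H'})$, with sums taken over powers of two. Writing $|p|$ for the number of edges of a long path $p$, we get
$$\sum_H H|\mathcal N_H|=O\Big(\sum_{H'}H'q_{H'}\Big)=O\Big(\sum_p\ \sum_{H'\le|p|}H'\Big)=O(n).\tag{9}$$
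We have proved the following.

**Theorem 3.5.** *The packing problem with nonnegative weights and arbitrary integer caps on a rooted tree with $n$ vertices is solvable deterministically in $O(n)$ time.*

The $\mathrm{RSCP_{o-b}}$ model is infeasible for $\lambda<\lambda_0$. Otherwise, use Lemma 2.2 with $j=0$, and shorten exactly the edges outside the optimal set.

**Theorem 3.6.** *On a tree with $n$ vertices and uniform bound $0<\rho\le\min_e\ell(e)$, the $\mathrm{RSCP_{o-b}}$ model under the sum-type Hamming distance is solvable deterministically in $O(n)$ time.*

## 4. AN OPTIMAL ALGORITHM FOR THE $\mathrm{RSCP_{b-c}}$ MODEL

A binary search with Theorem 3.6 would lose a logarithmic factor. Instead, we locate the optimal radius within $\rho$ during a single run of Algorithm 1. We then find it exactly by prune-and-search.

### 4.1. Locating the radius within $\rho$

Use the caps (1) for $\lambda=\lambda_0$. Let $C_H(j)$ be the total cost $\hat d$ of the edges of $T_H$ outside $S^{H,j}$, and put $C=C_1$. These functions are nondecreasing. By Lemma 2.2, $C(j)$ is the least cost of a radius at most $\lambda_0-j\rho$. We seek
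$$j^*=\max\{j\le0:\ C(j)\le\mathcal B\}.$$
Since $C(1-n)=0$, we may start with $I_{H_0}=[1-n,0]$.

Restricting a set to $T_H$ preserves feasibility. Conversely, a feasible set on $T_H$ can take all remaining edges once its root value is lowered by $H-1$. Thus
$$C(j-H+1)\le C_H(j)\le C(j).\tag{10}$$

Suppose $j^*\in I_{2H}=[\alpha,\beta]$. After Step 2, evaluate $C_H$ at the points $\alpha,\alpha+H,\dots$ of this interval. There are at most four. Let $j$ be the largest with $C_H(j)\le\mathcal B$, which exists because $C_H(\alpha)\le C(j^*)$. By (10),
$$I_H=I_{2H}\cap[j-H+1,\ j+H-1]$$
contains $j^*$, and it has the required length.

To evaluate $C_H(j)$, replace each arc of $\mathcal N_H$ by a path formed from its bag, contracting arcs with empty bags. Give each node $v$ the cap $\mathrm{hi}(v)$ minus the sum of the offsets above it, and impose no other caps. An optimum of this packing problem takes heaviest edges in every bag. By Lemma 3.4(ii) and (iii), it represents an optimum on $T_H$.

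Hence $C_H(j)$ is the cost of the unchosen bag edges plus that of the excluded edges. The latter is maintained for closed pieces and obtained from prefix sums for open pieces. By Theorem 3.5, one evaluation takes $O(1+H|\mathcal N_H|)$ time. By (9), we obtain $j^*$ and $S^{1,j^*}$ in $O(n)$ time.

### 4.2. Finding the exact radius

If $j^*=0$, the least attainable radius $\lambda_0$ is affordable and we are done. Otherwise put $\lambda_1=\lambda_0-j^*\rho$. The optimal radius lies in $(\lambda_1-\rho,\lambda_1]$.

Let $K_\lambda$ be the potential, with root value 0, of the $w$-optimal set for the radius bound $\lambda$. We already know $K=K_{\lambda_1}$, which is the potential of $S^{1,j^*}$.

**Lemma 4.1.** *If $\lambda_1-\rho\le\lambda\le\lambda_1$, then $K-1\le K_\lambda\le K$.*

*Proof.* Consider the pairs
$$\big(K\vee K_\lambda,\ K\wedge K_\lambda\big)\quad\text{and}\quad\big(K\wedge(K_\lambda+1),\ (K-1)\vee K_\lambda\big).$$
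All four potentials have root value 0. In each pair, the first is feasible for $\lambda_1$ and the second for $\lambda$. By (2) and uniqueness, both pairs equal $(K,K_\lambda)$. □

So it suffices to consider potentials $K-\tau$ with $\tau(v)\in\{0,1\}$ and $\tau(s)=0$. The cost of an edge $uv$ is a $2\times2$ table in $\tau(u),\tau(v)$. An entry is $0$, $\hat d(uv)$ or $\infty$, according as the increment of $K-\tau$ is 1, 0 or neither.

Put $t(v)=a(v)+\rho K(v)$. The radius bound $\lambda$ requires exactly that $\tau(v)=1$ whenever $t(v)>\lambda$. The optimal radius is therefore the least affordable value $t(v)$ in $(\lambda_1-\rho,\lambda_1]$.

**Procedure Radius**

**Step 1.** Call the vertices with $t(v)>\lambda_1-\rho$ *undecided*. Give every vertex a two-entry cost table, initially enforcing only $\tau(s)=0$.

**Step 2.** Let $\lambda$ be a median of the undecided values $t(v)$. Compute the least cost for $\lambda$ by dynamic programming on the current tree.

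**Step 3.** If this cost is at most $\mathcal B$, record $\lambda$ and permanently force $\tau(v)=1$ for all undecided $v$ with $t(v)\ge\lambda$. Otherwise, permanently drop the requirement for all undecided $v$ with $t(v)\le\lambda$. These vertices become decided.

**Step 4.** Repeatedly eliminate a decided nonroot vertex with at most one child by minimizing over its variable. A leaf is absorbed into its parent's table. Otherwise, its two edges merge into one.

**Step 5.** If undecided vertices remain, go to Step 2. Otherwise return the last recorded value.

This is a binary search. The decisions of Step 3 are valid for all later test values, and Step 4 preserves minimum costs. After Step 4, a tree with $k$ undecided vertices has at most $2k+1$ vertices. Each round at least halves $k$ and takes time linear in the current tree. So the procedure runs in $O(n)$ time. One application of Theorem 3.6 then gives the optimal modification.

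**Theorem 4.2.** *On a tree with $n$ vertices and uniform bound $0<\rho\le\min_e\ell(e)$, the $\mathrm{RSCP_{b-c}}$ model under the sum-type Hamming distance is solvable deterministically in $O(n)$ time.*

## 5. CONCLUSION

We solved both reverse selective center models on trees under the sum-type Hamming distance in linear time, for arbitrary nonnegative costs and a uniform bound that exceeds no edge length. This is optimal, since already on a path every cost may have to be read.

The scaling relies on every modified edge contributing the same reduction. Whether linear time is also possible under the rectilinear norm with arbitrary bounds is a natural next question.
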